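\documentclass[smallextended,natbib]{svjour3}
\usepackage{amsmath}
\usepackage{latexsym}
\usepackage{bm}
\begin{document}

\title{A short proof that extreme tables are local maxima of the Marginal Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Extreme tables and the Marginal Likelihood}
\institute{}
\maketitle

\begin{abstract}
The main theorem of \cite{Forcina} states that, when only the margins of an $R\times C$ table are observed, each extreme table solves the likelihood equations in the limit and gives a local maximum of the likelihood. This note gives a short and elementary proof, using a single property of an extreme table: any table with the same margins is determined by its entries in the cells where the extreme table is zero. The likelihood equations follow by continuity. Local maximality, which the original proof infers from those equations without further argument, follows from two simple inequalities and turns out to be strict.
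\keywords{Marginal likelihood \and Extreme tables \and Ecological inference}
\end{abstract}

How much the margins of a two-way table reveal about its interior is a basic question in ecological inference. For a $2\times2$ table, \cite{Plackett} found that the likelihood of the margins has a saddle point at independence. For an $R\times C$ table, \citet[Theorem 1]{Forcina} located local maxima on the boundary of the parameter space, one for each extreme table. These are the tables in which positive association is as strong as the margins permit, for some ordering of the categories.

Forcina's proof works with log-odds ratios, some of which diverge near an extreme table. It classifies the patterns of zeros in $2\times2$ sub-tables, finds the rate of divergence for each pattern, and combines an expansion of the log-weights with the Fr\'echet bounds. It ends with the likelihood equations, although, as the saddle point at independence shows, a solution of these need not be a maximum.

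A closely related result appears in a report by \cite{VI} on origin-destination matrices. In a Poisson model, they show that every vertex of the polytope of tables with the given margins is a fixed point of the EM algorithm. This amounts to the likelihood equations holding at the vertex itself, so the identity behind part (i) of our theorem should be credited to them. We know the report only from its abstract, which does not say whether the vertices are maxima.

Here we use the expected frequencies as parameters, so that the likelihood is a polynomial and nothing diverges. This is a standard way of handling zeros in log-linear models \citep[see, for instance,][]{FR}. In section 1 we fix the notation, prove the one lemma required and then prove the theorem, without relying on any cited result. Section 2 compares the proof with the original one.

\section{The marginal likelihood near an extreme table}
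\subsection{Notation and likelihood equations}
Let $\mathcal N$ be the finite collection of $R\times C$ tables $\bm N=(n_{ij})$ of non-negative integers with given positive row totals $n_{i0}$ and column totals $n_{0j}$. The rows are independent multinomials with probabilities $\bm P=(p_{j\mid i})$, and only the totals are observed. We identify $\bm P$ with the table $\bm\mu$ of expected frequencies $\mu_{ij}=n_{i0}p_{j\mid i}$. Thus $\bm\mu$ ranges over the non-negative real tables with row totals $n_{i0}$.

Up to the constant factor $\prod_i n_{i0}!/n_{i0}^{n_{i0}}$, the probability of $\bm N$ and the marginal likelihood are, respectively,
$$
w_{\bm N}(\bm\mu)=\prod_{i,j}\frac{\mu_{ij}^{n_{ij}}}{n_{ij}!},
\qquad
F(\bm\mu)=\sum_{\bm N\in\mathcal N}w_{\bm N}(\bm\mu),
$$
where $0^0=1$. These are the familiar weights of a Poisson table conditioned on its margins, as in \citet[equation (1.1)]{DLP}. The conditional expectation of $n_{ij}$ given the margins is
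\begin{equation}\label{M}
M_{ij}(\bm\mu)=\frac{1}{F(\bm\mu)}\sum_{\bm N\in\mathcal N}n_{ij}\,w_{\bm N}(\bm\mu),
\end{equation}
and the likelihood equations are
\begin{align}
n_{0j}&=\sum_i\mu_{ij}\quad\mbox{for all } j,\label{E1}\\
M_{ij}(\bm\mu)&=\mu_{ij}\quad\mbox{for all } i>1,\ j>1.\label{E2}
\end{align}
Appendix A checks that these expressions coincide with those in \cite{Forcina}.

\subsection{Extreme tables}
\begin{definition}\label{Def}
A table $\bm Z=(z_{ij})\in\mathcal N$ is {\bf extreme} if, for some ordering of the rows and of the columns, it is produced by repeating the following step. Among the rows and columns not yet closed, visit the upper left cell and give it the largest count that the totals still allow. This exhausts its row, its column or both; close each exhausted line, leaving zeros in its unvisited cells.
\end{definition}

This is Algorithm 1 of \cite{Forcina}, known in linear programming as the north-west corner rule. The next lemma is classical in that setting \citep[see][]{Dantzig}. Write $S$ for the set of cells where $z_{ij}>0$.

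\begin{lemma}\label{Lem}
If $\bm Z$ is extreme, two tables in $\mathcal N$ which agree outside $S$ are equal.
\end{lemma}
{\sc Proof}
Otherwise, among the cells of $S$ where they differ, take the one visited first. In a line closed at that step, every other cell was visited earlier or lies outside $S$. The two tables therefore differ in exactly one cell of that line, which is impossible because their totals agree. $\Box$

\subsection{Main result}
Let $\bm P_{\bm Z}$ have entries $z_{ij}/n_{i0}$, so that it corresponds to $\bm\mu=\bm Z$. Forcina's distributions $P(\bm Z,\epsilon)$ are obtained by replacing the zeros of $\bm Z$ with certain positive multiples of $\epsilon$ or $\epsilon^2$ and normalizing the rows. All we need is that they tend to $\bm P_{\bm Z}$ as $\epsilon\to0$.

\begin{theorem}\label{Thm}
Let $\bm Z$ be an extreme table.
\begin{description}
\item[(i)] Equations (\ref{E1}) and (\ref{E2}) hold in the limit as $\bm P\to\bm P_{\bm Z}$ in any manner, in particular along $P(\bm Z,\epsilon)$ as $\epsilon\to0$.
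\item[(ii)] The limit $\bm P_{\bm Z}$ is a strict local maximum of the marginal likelihood: $F(\bm\mu)<F(\bm Z)$ for all $\bm\mu\ne\bm Z$ close enough to $\bm Z$.
\end{description}
\end{theorem}
{\sc Proof}
(i) By Lemma \ref{Lem}, every $\bm N\neq\bm Z$ has a positive entry outside $S$, so $w_{\bm N}(\bm Z)=0$. Hence $F(\bm Z)=w_{\bm Z}(\bm Z)>0$, and the ratio of polynomials (\ref{M}) is continuous at $\bm Z$ with value $z_{ij}$. As $\bm\mu\to\bm Z$, both sides of (\ref{E2}) therefore tend to $z_{ij}$, and the right side of (\ref{E1}) tends to $\sum_iz_{ij}=n_{0j}$.

\medskip\noindent
(ii) Let $t$ be the total of $\bm\mu$ outside $S$. We show that the term $w_{\bm Z}$ shrinks by a factor $e^{-t}$ or more, and that the other terms restore at most a factor $1+t$.

Since $\bm\mu$ and $\bm Z$ have the same grand total, $\sum_S(\mu_{ij}-z_{ij})=-t$. In particular, any $\bm\mu\ne\bm Z$ differs from $\bm Z$ somewhere on $S$. The inequality $x\le e^{x-1}$, strict for $x\ne1$, then gives
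\begin{equation}\label{loss}
\frac{w_{\bm Z}(\bm\mu)}{F(\bm Z)}
=\prod_S\left(\frac{\mu_{ij}}{z_{ij}}\right)^{z_{ij}}
<\prod_S e^{\mu_{ij}-z_{ij}}=e^{-t}.
\end{equation}

Next write $w_{\bm N}=a_{\bm N}b_{\bm N}$, where $a_{\bm N}$ collects the factors from the cells in $S$ and $b_{\bm N}$ the others. Note that $a_{\bm Z}=w_{\bm Z}$. If $\bm N$ has two or more units outside $S$, then $b_{\bm N}(\bm\mu)\le t^2$ for $t\le1$. If it has exactly one, in cell $(i,j)$, then $b_{\bm N}(\bm\mu)=\mu_{ij}$. By Lemma \ref{Lem} there is at most one such table for each cell, so the factors $b_{\bm N}(\bm\mu)$ of these one-unit tables add up to at most $t$.

A one-unit table exceeds $\bm Z$ in some cell of $S$. Otherwise it would arise from $\bm Z$ by moving a single unit to another cell, which changes a margin. Now, for a positive integer $z$, the sequence $z^m/m!$ is non-decreasing up to $m=z$ and strictly decreasing afterwards. Thus, for a one-unit table,
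$$
a_{\bm N}(\bm Z)=\prod_S\frac{z_{ij}^{n_{ij}}}{n_{ij}!}
<\prod_S\frac{z_{ij}^{z_{ij}}}{z_{ij}!}=a_{\bm Z}(\bm Z).
$$
The finitely many ratios $a_{\bm N}/a_{\bm Z}$ are continuous at $\bm Z$. Near $\bm Z$ they are therefore all bounded, and those of the one-unit tables are at most some constant $\theta<1$. Since $t\to0$ as $\bm\mu\to\bm Z$, for $\bm\mu$ close enough to $\bm Z$ we have
\begin{equation}\label{gain}
\frac{F(\bm\mu)}{w_{\bm Z}(\bm\mu)}
=1+\sum_{\bm N\ne\bm Z}\frac{a_{\bm N}(\bm\mu)}{a_{\bm Z}(\bm\mu)}\,b_{\bm N}(\bm\mu)
\le1+\theta t+O(t^2)\le1+t.
\end{equation}
Multiplying (\ref{loss}) by (\ref{gain}) gives $F(\bm\mu)/F(\bm Z)<e^{-t}(1+t)\le1$. $\Box$

\subsection{Further comments}
Extremality enters the proof only through Lemma \ref{Lem}. The lemma, and so the theorem, also holds whenever $\bm Z\in\mathcal N$ is a vertex of the polytope of non-negative real tables with the given margins. Indeed, if $\bm N\ne\bm N'$ agreed outside $S$, both tables $\bm Z\pm\delta(\bm N-\bm N')$ would lie in the polytope for small $\delta>0$, and $\bm Z$ would not be a vertex.

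The additional vertices can matter. In the comments following his theorem, \cite{Forcina} asserts that the global maximum comes from an extreme table. That assertion is not part of the theorem, and it can fail.

\begin{example}
Take row totals $(3,4,4,4)$ and column totals $(5,5,5)$. If the row with total 3 is placed first or last, the positive entries of the extreme table are $1,2,2,3,3,4$; otherwise they are $1,1,2,3,4,4$. Hence $F(\bm Z)=\prod_Sz_{ij}^{z_{ij}}/z_{ij}!$ is 864 or 1024. The table $\bm T$ with rows $(1,1,1)$, $(4,0,0)$, $(0,4,0)$, $(0,0,4)$ has the same margins, and $F(\bm T)\ge w_{\bm T}(\bm T)=(32/3)^3>1213$.
\end{example}

\section{Discussion}
The original argument is devoted to what is here part (i), which now takes Lemma \ref{Lem} and three sentences. The six configurations of zeros, the rates of divergence, the Fr\'echet inequalities and the expansion of the log-weights are no longer needed. Nor is the particular form of $P(\bm Z,\epsilon)$, since every path to $\bm P_{\bm Z}$ gives the same limit.

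Part (ii) supplies the step from the likelihood equations to a maximum. In a cell outside $S$, equation (\ref{E2}) reduces in the limit to $0=0$, so it cannot tell whether moving probability into that cell raises the likelihood. Inequalities (\ref{loss}) and (\ref{gain}) settle this for all directions at once. Tables in which a row and a column are exhausted at the same step require no separate treatment.

\section*{Appendix A: the logit parametrization}
\cite{Forcina} sets $p_{j\mid i}=\exp(\phi_j+\lambda_{ij})/D_i$, where $D_i=\sum_j\exp(\phi_j+\lambda_{ij})$ and $\phi_1=\lambda_{1j}=\lambda_{i1}=0$. With his notation $V(\bm N,\bm\Lambda)=\sum_{i,j}n_{ij}\lambda_{ij}$ and $\gamma(\bm N)=-\sum_{i,j}\log n_{ij}!$, substitution gives
$$
w_{\bm N}(\bm\mu)=\left[\prod_i\left(\frac{n_{i0}}{D_i}\right)^{n_{i0}}\prod_je^{n_{0j}\phi_j}\right]
\exp\left(V(\bm N,\bm\Lambda)+\gamma(\bm N)\right).
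$$
The factor in square brackets is the same for all $\bm N\in\mathcal N$, so it cancels from (\ref{M}) and leaves his formula for $M_{ij}$. Summing over $\mathcal N$ shows that his log-likelihood is $L=\log F-\sum_in_{i0}\log n_{i0}$. Its derivatives with respect to $\phi_j$ and $\lambda_{ij}$ are $n_{0j}-\sum_i\mu_{ij}$ and $M_{ij}-\mu_{ij}$, which give (\ref{E1}) and (\ref{E2}).

\end{document}
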